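# On Finding Only Local Nash Equilibria in Zero-Sum Games with Uncoupled First-Order Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce resonant gradient play, a learning rule for two-player zero-sum games in which each player passes its own gradient through a fixed linear filter. In every $C^2$ game its rest points correspond to the critical points, and its linearly stable rest points correspond exactly to the differential Nash equilibria. Earlier methods with this selection property use second-order information. Ours needs no second derivatives, no information about the opponent and no nondegeneracy assumption. An explicit constant-step version has the same property and converges locally at the optimal first-order rate. We also show that, among uncoupled linear rules, the resonances we use are necessary and our memory is minimal.

## 1 Introduction

Gradient methods are the usual way to train adversarial models. In zero-sum games they have a defect with no counterpart in minimization: they can be attracted to a critical point at which a player would gain from a small unilateral deviation. Optimistic updates keep these attractors (Daskalakis and Panageas, 2018). Separating the learning rates selects the local minimax points, a larger class than the local Nash equilibria (Jin et al., 2020).

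Mazumdar, Jordan and Sastry (2019) showed that the defect can be repaired. Their main theorem gives an ordinary differential equation (ODE), underlying their local symplectic surgery (LSS), whose linearly stable points are exactly the differential Nash equilibria. Related guarantees were obtained from eigenvectors of the Hessian blocks (Adolphs et al., 2019) and from inverses of second-derivative matrices (Bao and Zhang, 2023; Gupta et al., 2024). Zhang and Tsiotras (2026) obtain one for weakly coupled games by correcting Newton's method.

All of these methods use second-order information. Mazumdar et al. leave open whether a first-order method can give the same guarantee, and Gupta et al. describe second-order information as necessary. Finite differences can imitate Hessian products, but they require extra queries at artificial strategy profiles.

We show that it is enough for each player to see its own gradient at the profile actually played.

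- We give one ODE, with no parameter to tune, whose linearly stable points are exactly the differential Nash equilibria of every $C^2$ zero-sum game. It has no spurious rest points. Both nondegeneracy hypotheses of the LSS theorem are removed (Theorem 1).
- The same holds for an explicit algorithm with a constant step and one gradient evaluation per player per round. Its local rate is optimal up to a constant (Theorem 2).
- Every pair of linear learners with this property must use our resonance mechanism and at least as much memory (Theorem 3).

One conclusion of the LSS theorem is not retained: our linearizations have non-real eigenvalues. Theorem 3 shows that this is unavoidable for uncoupled linear learners.

Several ingredients are borrowed. Treating a first-order method as a linear filter in feedback with a gradient follows Lessard et al. (2016). Shamma and Arslan (2005) and Toonsi and Shamma (2023) use auxiliary states to change the stability of equilibria under uncoupled learning. Our filters are lossless in the sense of Foster (1924). The use of passivity for convergence and regret appears in Fox and Shamma (2013) and Cheung and Piliouras (2021). Extremum seeking also gives players distinct frequencies, there to estimate gradients from injected signals (Frihauf et al., 2012). The new elements are the interlocking of one player's poles with the other's zeros, and the exact eigenvalue count that results.

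Section 2 fixes notation. Section 3 constructs the ODE and proves the main theorem. Section 4 treats the algorithm, and Section 5 gives two examples. The lower bounds are in Appendix A.

## 2 Preliminaries

One player minimizes $f\in C^2(\mathbb R^d,\mathbb R)$ over $x\in\mathbb R^{d_x}$, and the other maximizes it over $y\in\mathbb R^{d_y}$. Write $z=(x,y)$ and

$$
\omega=\begin{bmatrix}D_xf\\-D_yf\end{bmatrix},\qquad
J=D\omega=\begin{bmatrix}A&C\\-C^T&B\end{bmatrix},\qquad
S=\frac{J+J^T}{2}=\begin{bmatrix}A&0\\0&B\end{bmatrix},
$$

where $A=D^2_{xx}f$ and $B=-D^2_{yy}f$. Let $\nu(S)$ be the number of negative eigenvalues of $S$. Vector norms are Euclidean and matrix norms are operator norms.

**Definition 1.** A point $z$ is *critical* if $\omega(z)=0$. It is a *differential Nash equilibrium* (DNE) if also $S(z)\succ0$.

Every DNE is a strict local Nash equilibrium. Every local Nash equilibrium is critical and satisfies $S\succeq0$.

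**Definition 2.** A rest point of an ODE is a *locally asymptotically stable equilibrium* (LASE) if all eigenvalues of the linearization have negative real part. A fixed point of a map is a LASE if all eigenvalues of the derivative have modulus less than one.

### 2.1 Issues with existing algorithms

Simultaneous gradient descent follows $\dot z=-\omega(z)$. Its stability depends on the spectrum of $J$, which does not determine the signs of the eigenvalues of $S$. LSS follows

$$
\dot z=-\tfrac12\left(\omega+J^T(J^TJ+\lambda(z)I)^{-1}J^T\omega\right),\tag{1}
$$

where $\lambda\ge0$ vanishes exactly at critical points. The linearization there is $-S$. The LSS theorem assumes that all critical points are hyperbolic and that (1) has no other rest points. Gupta et al. (2024) make analogous assumptions. The second assumption can fail even in quadratic games.

**Example 1.** Let $f=\frac a2x^2+xy-\frac12y^2$, and take $\lambda=\lambda_0(1-e^{-|\omega|^2})$ as in the LSS experiments. Then (1) reads $\dot z=-P(\lambda(z))z$, where

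$$P(t)=S-\tfrac t2J^T(J^TJ+tI)^{-1}.$$

We have $\det P(0)=a$. For $a=0$ we have $\det P(t)=t/2+O(t^2)$. So for every $a<0$ close to zero, $P(t_0)$ is singular for some $t_0\in(0,\lambda_0)$. The function $\lambda$ takes the value $t_0$ at a nonzero point of $\ker P(t_0)$. That point is a rest point of (1) and is not critical.

## 3 Constructing the limiting differential equation

Let $R(\theta)=\begin{bmatrix}0&-\theta\\ \theta&0\end{bmatrix}$, and define

$$
\begin{aligned}
\Omega_1&=\operatorname{diag}\big(0,R(\sqrt{12})\big),& e_1&=\tfrac1{\sqrt6}(\sqrt5,1,0)^T,\\
\Omega_2&=\operatorname{diag}\big(0,R(\sqrt{10}),R(\sqrt{20})\big),& e_2&=\tfrac15(\sqrt3,2,0,\sqrt{18},0)^T.
\end{aligned}
$$

The players keep states $X\in\mathbb R^{3\times d_x}$ and $Y\in\mathbb R^{5\times d_y}$, and play $x=X^Te_1$ and $y=Y^Te_2$. *Resonant gradient play* is the ODE

$$
\dot X=\Omega_1X-e_1\,D_xf(x,y)^T,\qquad \dot Y=\Omega_2Y+e_2\,D_yf(x,y)^T .
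$$

Stacking the columns of $X$ and $Y$ into a vector $\xi$ gives

$$
\dot\xi=\Omega\xi-E\,\omega(z),\qquad z=E^T\xi.\tag{2}
$$

Here $(\Omega,E)$ is the direct sum of $d_x$ copies of $(\Omega_1,e_1)$ and $d_y$ copies of $(\Omega_2,e_2)$. Thus $\Omega^T=-\Omega$ and $E^TE=I$. For $z\in\mathbb R^d$, let $\iota(z)$ be the unique state in $\ker\Omega$ with $E^T\iota(z)=z$.

The mechanism is visible in the transfer functions $K_i(s)=e_i^T(sI-\Omega_i)^{-1}e_i=N_i(s)/D_i(s)$:

$$
\begin{aligned}
K_1&=\frac5{6s}+\frac{s}{6(s^2+12)}=\frac{s^2+10}{s(s^2+12)},\\
K_2&=\frac3{25s}+\frac{4s}{25(s^2+10)}+\frac{18s}{25(s^2+20)}=\frac{(s^2+2)(s^2+12)}{s(s^2+10)(s^2+20)}.
\end{aligned}
$$

We take $N_i$ and $D_i$ from the rightmost expressions. At $s_x=i\sqrt{12}$ the minimizer resonates and the maximizer does not respond. An oscillation at this frequency is therefore a unilateral deviation, and it is damped or amplified by the minimizer's own curvature. At $s_y=i\sqrt{10}$ the roles are exchanged.

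**Theorem 1.** *Let $f\in C^2$. The rest points of (2) are exactly the states $\iota(z)$ with $\omega(z)=0$. Moreover:*

1. *$\iota(z)$ is a LASE of (2) if and only if $z$ is a DNE.*
2. *At a critical point with $S\succeq0$, the linearized flow is nonexpansive. At any other critical point, the linearization has at least $2\nu(S)$ eigenvalues with positive real part.*
3. *Suppose $\omega$ is Lipschitz. For Lebesgue-almost every initial state, if the play $z(t)$ converges, then its limit is critical and satisfies $S\succeq0$. The limit is thus a DNE whenever $S$ is nonsingular there.*

Critical points may be degenerate or non-isolated, and parts 1 and 2 need no bound on $J$.

The proof uses two lemmas. The first says that the state can be recovered from the play and the gradients.

**Lemma 1.** *No complex eigenvector of $\Omega$ lies in $\ker E^T$. For $\eta>0$ and $Q=(I-\eta\Omega)^{-1}(I+\eta\Omega)$, the maps*

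$$\xi\mapsto(E^Te^{r\Omega}\xi)_{r\in[0,1]}\qquad\text{and}\qquad\xi\mapsto(E^TQ^k\xi)_{k=0}^4$$

*are injective.*

*Proof.* It suffices to treat one block $(\Omega_i,e_i)$. Its eigenvalues are simple. Each eigenvector is a multiple of the first basis vector, or of $(1,\pm i)$ in one rotation block. None of these is annihilated by $e_i^T$.

Now expand $\xi$ in eigenvectors. The first map is injective because distinct exponentials are linearly independent. The second is injective by the Vandermonde determinant, since on the block $Q$ has at most five eigenvalues, all simple. ∎

The second lemma locates the eigenvalues. It includes a parameter $\eta\ge0$, which is zero for the ODE and is half the step size in Section 4. Put

$$
M=\Omega-EJE^T,\qquad G=\begin{bmatrix}A&C\\C^T&B\end{bmatrix},\qquad W=I-\eta EGE^T,\qquad \chi(s)=\det(sW-M),
$$

and define the fixed region

$$
\Delta=\{s\in\mathbb C:\ |s^2+11|<3,\ \operatorname{Re}s>0,\ \operatorname{Im}s>0\}.
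$$

**Lemma 2.** *Suppose $2\eta\|J\|\le\frac14$. Then $\frac34I\preceq W\preceq\frac54I$, and:*

- *(a) if $S\succ0$, all zeros of $\chi$ have negative real part;*
- *(b) $\chi$ vanishes at $s_x$ to order exactly $\dim\ker A$, and at $s_y$ to order exactly $\dim\ker B$;*
- *(c) $\chi$ has exactly $\nu(S)$ zeros in $\Delta$, counted with multiplicity.*

*Proof.* The bounds on $W$ follow from $\|G\|\le\|S\|+\|C\|\le2\|J\|$.

For (a), let $M\xi=sW\xi$ with $\xi\ne0$, and put $z=E^T\xi$. Then $(\operatorname{Re}s)\,\xi^*W\xi=-z^*Sz$. If $z=0$, then $\Omega\xi=s\xi$, contrary to Lemma 1. Hence $\operatorname{Re}s<0$.

The rest of the proof uses only the weaker hypothesis

$$2\eta\|S\|<\tfrac7{25}.\tag{3}$$

We have $sW-M=sI-\Omega+E(J-\eta sG)E^T$ and $\det(sI-\Omega_i)=D_i$. Sylvester's determinant identity therefore gives the polynomial identity

$$
\chi=\det\begin{bmatrix}D_1I+(1-\eta s)N_1A&(1-\eta s)N_1C\\-(1+\eta s)N_2C^T&D_2I+(1-\eta s)N_2B\end{bmatrix}.\tag{4}
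$$

Write $\tau=s^2+11$ and $Z_i=1/K_i$, so that

$$
Z_1=s\,\frac{\tau+1}{\tau-1},\qquad Z_2=s\,\frac{(\tau-1)(\tau+9)}{(\tau+1)(\tau-9)}.
$$

On $\overline\Delta\setminus\{s_x,s_y\}$ we have $N_1N_2\neq0$. A zero of $\chi$ in this set thus gives complex vectors $(u,v)\ne0$ with

$$
\begin{aligned}
Z_1u+(1-\eta s)(Au+Cv)&=0,\\
Z_2v+(1-\eta s)Bv-(1+\eta s)C^Tu&=0.
\end{aligned}\tag{5}
$$

The boundary of $\Delta$ consists of an arc on which $|\tau|=3$ and the segment $\{i\theta:\sqrt8\le\theta\le\sqrt{14}\}$.

*Step 1: there are no zeros on the arc.* There $t=\operatorname{Im}\tau\in[0,3]$. Using $\tau\bar\tau=9$,

$$
\frac{\tau+1}{\tau-1}=\frac{2(4-it)}{|\tau-1|^2},\qquad
\frac{(\tau-1)(\tau+9)}{(\tau+1)(\tau-9)}=\frac{\tau+8-\bar\tau}{\tau-8-\bar\tau}=-\frac{4+it}{4-it}.
$$

Let $\phi=\arctan(t/4)$. Then $Z_1=\rho se^{-i\phi}$ for some $\rho>0$, and $Z_2=-se^{2i\phi}$. We have $0\le\phi<\pi/4$ and $\cos2\phi\ge7/25$. Also $\arg s\in(\pi/4,\pi/2]$, because $\operatorname{Re}s^2<0$. Consequently

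$$
\begin{aligned}
m_1&:=\operatorname{Im}[Z_1(1-\eta\bar s)]=\rho\big(|s|\sin(\arg s-\phi)+\eta|s|^2\sin\phi\big)>0,\\
m_2&:=\operatorname{Im}[-Z_2(1+\eta\bar s)]=\operatorname{Im}s\,\cos2\phi+(\operatorname{Re}s+\eta|s|^2)\sin2\phi\ \ge\ \tfrac7{25}\operatorname{Im}s .
\end{aligned}
$$

Multiply the equations in (5) by $u^*/(1-\eta s)$ and $-v^*/(1+\eta s)$ respectively, and add them. Both $u^*Au$ and $u^*Cv+v^*C^Tu$ are real. The imaginary part of the sum is therefore

$$
\frac{m_1|u|^2}{|1-\eta s|^2}+\frac{m_2|v|^2+2\eta(\operatorname{Im}s)\,v^*Bv}{|1+\eta s|^2}=0.
$$

By (3), this forces $u=v=0$.

*Step 2: there are no zeros on the segment, except possibly $s_x$ and $s_y$.* At any other point $s=i\theta$ of the segment, $Z_1=i\alpha$ and $Z_2=i\beta$ with $\alpha,\beta$ real. Since $\tau\in[-3,3]$,

$$-\alpha\beta=Z_1Z_2=\theta^2\,\frac{9+\tau}{9-\tau}\ge\frac{\theta^2}2.$$

Put $p=u^*Au$, $q=v^*Bv$ and $w=(1-i\eta\theta)u^*Cv$. Then (5) gives

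$$
i\alpha|u|^2+(1-i\eta\theta)p+w=0,\qquad i\beta|v|^2+(1-i\eta\theta)q-\bar w=0.
$$

The real parts give $q=-p$, so $|p|=\sqrt{|pq|}\le\|S\||u||v|$. The imaginary parts give $\alpha|u|^2-\beta|v|^2=2\eta\theta p$. Since $\alpha$ and $\beta$ have opposite signs,

$$
\sqrt2\,\theta|u||v|\le|\alpha||u|^2+|\beta||v|^2\le2\eta\|S\|\,\theta|u||v|.
$$

By (3), $|u||v|=0$. The middle expression then vanishes, so $u=v=0$.

*Step 3: proof of (b).* At $s_x$, both $Z_1$ and $K_2$ vanish, with derivatives $12$ and $5/4$. Near $s_x$, divide the first block row of (4) by $(1-\eta s)N_1$ and the second by $D_2$. Taking a Schur complement shows that $\chi$ is a nonvanishing analytic multiple of the determinant of

$$
A+\frac{Z_1}{1-\eta s}I+(1+\eta s)K_2\,C\big(I+(1-\eta s)K_2B\big)^{-1}C^T
=A+\frac{s-s_x}{1-\eta s_x}H+O(|s-s_x|^2),
$$

where $H=12I+\frac54(1+12\eta^2)CC^T\succ0$.

Diagonalize $A$ orthogonally and factor $s-s_x$ out of each row belonging to $\ker A$. At $s_x$ the remaining matrix is block triangular. Its diagonal blocks are the invertible part of $A$ and a nonzero multiple of the compression of $H$ to $\ker A$. Both are invertible, so the order of vanishing is $\dim\ker A$.

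At $s_y$, both $Z_2$ and $K_1$ vanish, with derivatives $25/2$ and $1$. The same argument applies to $B$, with $H=\frac{25}2I+(1+10\eta^2)C^TC$.

*Step 4: proof of (c) for invertible $S$.* Deform $C$ linearly to zero, and then shrink $S$ to $\varepsilon S$ with $\varepsilon>0$ small. By Steps 1–3, no zero lies on $\partial\Delta$ during this deformation. By the argument principle, the number of zeros in $\Delta$ does not change.

At the end, (4) is a product of factors $D_1+\varepsilon a(1-\eta s)N_1$ and $D_2+\varepsilon b(1-\eta s)N_2$, where $a$ and $b$ run over the eigenvalues of $A$ and $B$. The only zero of $D_1$ in $\overline\Delta$ is the simple zero $s_x$. For small $\varepsilon$, the only zero of a factor of the first kind that can lie in $\Delta$ is thus

$$s_x-\frac{\varepsilon a(1-\eta s_x)}{12}+O(\varepsilon^2).$$

Its real part is $-\varepsilon a/12+O(\varepsilon^2)$, so it lies in $\Delta$ exactly when $a<0$. Likewise, a factor of the second kind contributes one zero, near $s_y$, exactly when $b<0$. The total is $\nu(S)$.

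*Step 5: proof of (c) for singular $S$.* Let $m$ be the number of zeros in $\Delta$, and let $k=\dim\ker S$. By Steps 1–3 there are exactly $k$ zeros on $\partial\Delta$. After a small perturbation, the number of zeros in $\Delta$ therefore lies between $m$ and $m+k$. Step 4 applied to $S+\varepsilon I$ gives $m\le\nu(S)$. Applied to $S-\varepsilon I$, it gives $\nu(S)+k\le m+k$. Hence $m=\nu(S)$. ∎

*Proof of Theorem 1.* The first rows of $\Omega_1$ and $\Omega_2$ vanish, while the first entries of $e_1$ and $e_2$ do not. A rest point therefore has $\omega(z)=0$, and then $\Omega\xi=0$, so $\xi=\iota(z)$. The converse is immediate.

The linearization at $\iota(z)$ is $M$. Apply Lemma 2 with $\eta=0$. If $S\succ0$, the point is a LASE by (a). If $S$ is singular, there is an imaginary eigenvalue by (b). By (c) and complex conjugation, at least $2\nu(S)$ eigenvalues have positive real part. If $S\succeq0$, then $M+M^T=-2ESE^T\preceq0$, so $\|e^{tM}\|\le1$ for $t\ge0$. This proves parts 1 and 2.

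For part 3, suppose that $z(t)$ converges. By variation of constants,

$$
E^Te^{r\Omega}\xi(t)=z(t+r)+\int_0^rE^Te^{(r-\sigma)\Omega}E\,\omega(z(t+\sigma))\,d\sigma .
$$

As $t\to\infty$, the right side converges uniformly in $r\in[0,1]$. By Lemma 1, $\xi(t)$ converges, necessarily to a rest point.

The time-one map of (2) is a $C^1$ diffeomorphism. At a rest point with $\nu(S)>0$, its derivative $e^M$ has an eigenvalue of modulus greater than one. By Proposition 2 in Appendix B, the initial states that converge to such points form a null set. ∎

The filters also preserve two global properties of ordinary gradient play: bounded regret, and convergence in strictly convex-concave games that have an equilibrium.

**Proposition 1.** *Against any continuous play by the opponent, and for every $\bar x$, the minimizer's linearized regret $\int_0^T\langle D_xf,x-\bar x\rangle\,dt$ is bounded above uniformly in $T$. The analogous bound holds for the maximizer. If $\langle\omega(z),z-z^*\rangle>0$ for all $z\ne z^*$, then $z(t)\to z^*$ from every initial state.*

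*Proof.* Let $\bar X$ satisfy $\Omega_1\bar X=0$ and $\bar X^Te_1=\bar x$. Since $\Omega_1$ is skew,

$$\frac d{dt}\tfrac12\|X-\bar X\|_F^2=-\langle D_xf,x-\bar x\rangle.$$

The regret is thus at most $\frac12\|X(0)-\bar X\|_F^2$. The same computation applies to $Y$. Adding the two identities gives

$$\frac d{dt}\tfrac12|\xi-\iota(z^*)|^2=-\langle\omega(z),z-z^*\rangle .$$

Under the last hypothesis, $\xi$ is therefore bounded. The right side is then integrable and uniformly continuous in $t$, so it tends to zero. Hence $z(t)\to z^*$. ∎

## 4 Single-timescale approximation

Euler's method with a fixed step would amplify the resonators, which could destabilize equilibria of small curvature. We instead apply the trapezoidal rule to the linear part and let the players alternate.

**Assumption 1.** $f\in C^2$, and $\|J(z)\|\le L$ for all $z$.

**Algorithm 1 (resonant gradient play).** Given a step size $\gamma=2\eta>0$ and states $X_0,Y_0$, put $x_0=X_0^Te_1$ and $y_0=Y_0^Te_2$. For $n\ge0$, set

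$$
\begin{aligned}
X_{n+1}&=(I-\eta\Omega_1)^{-1}\big[(I+\eta\Omega_1)X_n-\gamma e_1D_xf(x_n,y_n)^T\big],& x_{n+1}&=X_{n+1}^Te_1,\\
Y_{n+1}&=(I-\eta\Omega_2)^{-1}\big[(I+\eta\Omega_2)Y_n+\gamma e_2D_yf(x_{n+1},y_n)^T\big],& y_{n+1}&=Y_{n+1}^Te_2.
\end{aligned}
$$

The inverses are fixed $3\times3$ and $5\times5$ matrices. A round costs one gradient per player and $O(d)$ further operations.

### 4.1 Long-term behavior of the algorithm

**Theorem 2.** *Let Assumption 1 hold and let $0<\gamma\le1/(4L)$. The fixed points of Algorithm 1 are exactly the states $\iota(z)$ with $\omega(z)=0$. Moreover:*

1. *$\iota(z)$ is a LASE if and only if $z$ is a DNE.*
2. *For almost every initial state, if $z_n$ converges, then its limit is critical and satisfies $S\succeq0$.*
3. *There are absolute constants $c_1,c_2>0$ with the following property. Run the algorithm on $f/L$ with step size $1/4$. If $z^*$ is a DNE of $f$ with $S(z^*)\succeq\mu I$ and $\mu>0$, then for $\xi_0$ near $\iota(z^*)$,*
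$$|\xi_n-\iota(z^*)|\le c_1\left(1-c_2\,\mu/L\right)^n|\xi_0-\iota(z^*)| .$$

Part 3 gives local complexity $O((L/\mu)\log(1/\varepsilon))$. This matches the lower bound for linear-span first-order methods on high-dimensional strongly convex-concave quadratic games (Zhang, Hong and Zhang, 2022). Plain alternating gradient descent-ascent attains this rate too (Zhang, Wang, Lessard and Grosse, 2022), but it has non-Nash attractors. The modified energy in the proof is analogous to that of Bailey et al. (2020).

*Proof.* In stacked form the algorithm is

$$
(I-\eta\Omega)\xi_{n+1}=(I+\eta\Omega)\xi_n-2\eta Eg_n,\qquad g_n=\begin{bmatrix}D_xf(x_n,y_n)\\-D_yf(x_{n+1},y_n)\end{bmatrix}.\tag{6}
$$

Its fixed points solve $\Omega\xi=E\omega(z)$, so they are the rest points of (2).

*Part 1.* Linearize at a fixed point, and let $\xi_n$ and $z_n$ denote deviations from it. Then

$$
g_n=\begin{bmatrix}Ax_n+Cy_n\\-C^Tx_{n+1}+By_n\end{bmatrix}=\tfrac12J(z_n+z_{n+1})-\tfrac12G(z_{n+1}-z_n),
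$$

and (6) becomes

$$W(\xi_{n+1}-\xi_n)=\eta M(\xi_n+\xi_{n+1}).\tag{7}$$

The matrix $W-\eta M=I-\eta\Omega+\eta E(J-G)E^T$ is block triangular with invertible diagonal blocks. So the derivative of the algorithm is $T=(W-\eta M)^{-1}(W+\eta M)$. Its eigenvalues are the numbers $(1+\eta s)/(1-\eta s)$ with $\chi(s)=0$. Such a number has modulus below, equal to or above one as $\operatorname{Re}s$ is negative, zero or positive. Part 1 now follows from Lemma 2. The lemma also shows that $T$ has an eigenvalue of modulus greater than one whenever $\nu(S)>0$.

*Part 2.* Return to the nonlinear iteration. By (6),

$$
E^TQ^k\xi_n=z_{n+k}+2\eta\sum_{j<k}E^TQ^{k-1-j}(I-\eta\Omega)^{-1}Eg_{n+j},\qquad 0\le k\le4.\tag{8}
$$

If $z_n$ converges, so does $g_n$. By Lemma 1, $\xi_n$ then converges to a fixed point.

Each half-step changes one player's state. Its derivative in that state is an invertible matrix times a matrix whose symmetric part is at least $(1-\gamma L)I$. The algorithm is therefore a $C^1$ map whose derivative is everywhere invertible, and Proposition 2 applies.

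*Part 3.* After rescaling, $L=1$ and $\eta=1/8$. For a solution of (7), put $\bar\xi_n=(\xi_n+\xi_{n+1})/2$ and $\bar z_n=E^T\bar\xi_n$. Write $|\xi|_W^2=\xi^TW\xi$. Pairing (7) with $2\bar\xi_n$ gives

$$
|\xi_{n+1}|_W^2-|\xi_n|_W^2=-4\eta\,\bar z_n^TS\bar z_n\le-\tfrac\mu2|\bar z_n|^2.\tag{9}
$$

Also $\xi_0=(I-\eta W^{-1}M)\bar\xi_0$ and $\|M\|\le\sqrt{20}+1$, so $|\xi_0|\le2|\bar\xi_0|$.

The sequence $\bar\xi_n$ solves the linearized recursion too. It therefore satisfies (8), with inputs bounded by $|\bar g_n|\le2|\bar z_n|+|\bar z_{n+1}|$. By Lemma 1,

$$|\bar\xi_0|^2\le c_3\sum_{k=0}^4|\bar z_k|^2 .$$

The constant $c_3$ is absolute, because $(Q,E)$ is a direct sum of copies of two fixed blocks. Summing (9) over five steps gives $\|T^5\|_W^2\le1-c_4\mu$ for an absolute constant $c_4>0$.

The fifth iterate of the algorithm is $C^1$. Near the fixed point it therefore contracts the $W$-norm by a factor of at most $1-c_4\mu/4$. A single step has an absolute Lipschitz constant, and $\frac34I\preceq W\preceq\frac54I$. The claim follows. ∎

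With noisy gradients one can use the ordinary stochastic Euler scheme for (2). Suppose the steps satisfy $\sum a_n=\infty$ and $\sum a_n^2<\infty$, and the errors are martingale differences with bounded second moments. Propositions 4.1 and 4.2 of Benaïm (1999) state that, almost surely on the event that the iterates are bounded, such a scheme tracks its ODE asymptotically on time windows of any fixed length. This is the guarantee given for LSS under noise, here with one timescale instead of two.

## 5 Examples

### 5.1 An isolated non-Nash attractor

Let $f=\frac12x^2+xy+\frac1{20}y^2$. Mazumdar et al. (2019, Appendix B) show that the origin attracts consensus optimization, symplectic gradient adjustment and two-timescale gradient play, although it is not a local Nash equilibrium. Here $A=1$ and $B=-1/10$, so the linearization of (2) has exactly one eigenvalue in $\Delta$. For almost every initial state, the play does not converge to the origin.

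### 5.2 A line of non-Nash points

Let $f=\frac12(2x+y)^2$. Under simultaneous gradient descent, $2x+y$ decays like $e^{-3t}$. Every trajectory therefore converges to a point of the critical line $2x+y=0$, where the maximizer receives its worst possible payoff. Since $J$ is singular, the theorems of Mazumdar et al. (2019) and Gupta et al. (2024) do not apply. Theorems 1 and 2 do apply. Since $B=-1$, they show that almost no trajectory converges to a point of this line.

## 6 Discussion

In a zero-sum game, the second-order Nash conditions can be enforced without evaluating a second derivative. It suffices that each player has a frequency to which the other does not respond, with filters chosen so that the resulting eigenvalues stay confined. The selection is exact, survives discretization, and costs only a constant factor in memory and in local rate.

The results have limits. Like LSS, resonant gradient play may cycle or diverge, and a trajectory repelled from a non-Nash point may keep oscillating around it. Letcher (2021) and Soleymani et al. (2026) describe obstructions to global convergence. When $S$ is positive semidefinite and singular, the Nash property depends on higher derivatives, and our linear analysis does not decide it. Finally, the almost-everywhere statements require the whole state, including the resonators, to be initialized at random.

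We leave open whether a comparable rule exists for constrained strategy sets, or for players who observe only their payoffs.

## Appendix A. Lower bounds for other linear learners

Take $d_x=d_y=1$. A *linear learner* is a finite-dimensional, continuous-time, time-invariant linear system that maps the negative gradient of a player's cost to that player's strategy. We require its transfer function $K_i=N_i/D_i$ to be real and strictly proper, with $D_i$ monic and coprime to $N_i$. We also require $D_i(0)=0$, so that the learner can rest at any strategy when its gradient vanishes. Gradient flow and heavy-ball flow are examples, with arbitrary learning rates. The number of states is at least $\deg D_i$.

In the game $f=\frac a2x^2+cxy-\frac b2y^2$, two minimally realized learners have the monic characteristic polynomial

$$\chi=(D_1+aN_1)(D_2+bN_2)+c^2N_1N_2 .$$

A polynomial is *Hurwitz* if all its zeros have negative real part. Call the pair *selective* if $\chi$ is Hurwitz exactly when $a>0$ and $b>0$. Our pair is selective by Theorem 1, and it has $3+5=8$ states.

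**Theorem 3.** *Every selective pair has the following properties.*

1. *There are $\theta_1,\theta_2>0$ with $D_1(i\theta_1)=N_2(i\theta_1)=0$ and $D_2(i\theta_2)=N_1(i\theta_2)=0$.*
2. *The linearization has non-real eigenvalues at some DNE.*
3. *$\deg D_1+\deg D_2\ge8$.*

*Proof.* Taking $c=0$ shows that $D_1+aN_1$ and $D_2+bN_2$ are Hurwitz for all $a,b>0$. In particular $K_2$ is not even, since otherwise the zeros of $D_2+N_2$ would be symmetric under $s\mapsto-s$. Hence, for real $\theta$ outside a finite set $\Theta$, the value $K_2(i\theta)$ is finite and non-real, and $K_1(i\theta)$ is finite.

*Part 1.* Let $a=0$, $b>0$ and $t=c^2>0$. Then

$$\chi=D_1D_2+bD_1N_2+tN_1N_2$$

is a limit of Hurwitz polynomials and is not Hurwitz. So it has a zero $i\theta$. If $\theta\notin\Theta$, then

$$1/K_2(i\theta)+b+tK_1(i\theta)=0.$$

The imaginary part of this equation determines $t$ as a rational function of $\theta$, and the real part then determines $b$. Such pairs $(b,t)$ form a null set.

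Some $\theta\in\Theta$ must therefore give a zero for a set of $(b,t)$ of positive measure. Since $\chi(i\theta)$ is affine in $(b,t)$, all of $D_1D_2$, $D_1N_2$ and $N_1N_2$ vanish at $i\theta$. Coprimality gives $D_1(i\theta)=0$, and then $N_2(i\theta)=0$. We have $\theta\ne0$ because $N_2(0)\ne0$, so we may take $\theta_1=|\theta|$. Exchanging the players gives $\theta_2$.

*Part 2.* When $a=0$ we have $\chi(i\theta_1)=0$. For $b=c=1$ and small $a>0$, there is therefore a non-real zero near $i\theta_1$.

*Part 3.* By part 1, both degrees are at least $3$. Suppose their sum is at most $7$. By symmetry we may assume $\deg D_1=3$ and $\deg D_2\le4$. With $q=\theta_1^2$ and $p=\theta_2^2$, we then have

$$
K_1=\frac{k(s^2+p)}{s(s^2+q)},\qquad K_2=\frac{s^2+q}{s(s^2+p)}\,F(s),\qquad F=k_1\ \text{ or }\ F=\frac{k_1s+k_0}{s+r}.
$$

Since $D_1+N_1=s^3+ks^2+qs+kp$ is Hurwitz, $k>0$ and $q>p$.

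The coefficients of $D_2+bN_2$ are positive for every $b>0$. In the first case this gives $k_1>0$. In the second it gives $k_0>0$ and $r,k_1\ge0$, with $r+k_1>0$. Thus $\operatorname{Re}F(i\theta_2)$, which equals $k_1$ or $(k_0r+k_1p)/(r^2+p)$, is positive.

For small $b>0$, the polynomial $D_2+bN_2$ has the zero

$$i\theta_2+b\,\frac{q-p}{2p}\,F(i\theta_2)+O(b^2).$$

This zero has positive real part, a contradiction. ∎

The restriction to zero-sum games is also needed for linear learners, in the spirit of Hart and Mas-Colell (2003). For a general-sum game with Jacobian $J$, the characteristic polynomial satisfies $\chi(0)=N_1(0)N_2(0)\det J$. General-sum DNEs occur with both signs of $\det J$, whereas a monic Hurwitz polynomial is positive at zero. So no pair of linear learners stabilizes them all.

## Appendix B. A useful proposition

**Proposition 2** (Lee et al., 2019, Theorem 2). *Let $\Phi:\mathbb R^m\to\mathbb R^m$ be $C^1$, with $\det D\Phi\ne0$ everywhere. Let $\mathcal U$ be the set of fixed points at which $D\Phi$ has an eigenvalue of modulus greater than one. Then the set of initial points whose iterates converge to a point of $\mathcal U$ has Lebesgue measure zero.*
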